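\documentclass[twocolumn,letterpaper]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}'_{+}}
\newcommand{\Pm}{\mathcal{P}'_{-}}
\newcommand{\Nn}{\mathcal{N}'}

\begin{document}

\title{A Short Proof Of The Single Instance Theorem\\ For Unbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi Instance Learning, the Single Instance (SI) method gives every
object the label of its bag. Kozdoba et al.\ found the minimizer of the
resulting cross-entropy loss, and concluded that data imbalance protects
the method from dependence inside bags. We prove their theorem, for
arbitrary distributions, by one comparison of areas. The proof needs no
convexity, no auxiliary inequality for the logarithm, and no separate
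case for positive objects or vanishing densities. The same comparison
shows that the minimizer is unique and that separability can be dropped.
The area formula is classical in the theory of scoring rules, and our
contribution is its use to shorten the SI analysis.
\end{abstract}

\section{Introduction}
In Multi Instance Learning (MIL), objects come in \textit{bags}, and the
learner is told only which bags contain a positive object. From this it
must learn to classify the objects themselves. The Single Instance (SI)
method copies the label of each bag to all of its members and runs
ordinary supervised learning, although many of the copied labels are
wrong.

Kozdoba et al.\ \cite{Kozdoba} explained why this can work. Their main
theorem says that, for separable data, the SI loss is minimized by a
classifier which equals $1$ on positive objects and equals an explicit
ratio of densities on negative ones. The ratio becomes smaller as the
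share of negative bags grows.

In this paper we give a short proof of that theorem. The loss of a score
$g$ at a given object is an area. To the left of $g$ it lies under a
rising curve, and to the right of $g$ under a falling one. The area is
least when we pass from one curve to the other where they cross, and the
crossing point is the claimed minimizer.

To summarize, (a) a single inequality between non-negative integrals
replaces both proofs in \cite{Kozdoba}, including the scalar optimization
that is left to the reader there, and (b) the same inequality gives
uniqueness and covers non-separable data. The scalar fact behind the
theorem is classical, and we do not claim a new idea for proving it. Over
its best textbook proofs, our saving is limited to the removal of the
boundary cases.

Section \ref{sec:literature} compares the available arguments. Section
\ref{sec:analysis} contains the statements and the proof, and Section
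\ref{sec:conclusion} discusses how much room for simplification is left.

\section{Literature}
\label{sec:literature}
The good empirical performance of supervised methods on MIL data was
observed in \cite{Ray}. The view of copied labels as one-sided noise goes
back to \cite{Blum}, and guarantees for ranking objects by supervised
methods appear in \cite{Doran}. The results that we reprove are Theorems
3.2 and 3.3 of \cite{Kozdoba}, and we keep these numbers.

We now turn to the proofs. All of them involve the fact that for
$p,q\geq 0$ with $p+q>0$, the function
\begin{equation}
\label{eq:scalar}
u \mapsto -p\log u - q\log(1-u), \qquad u\in[0,1],
\end{equation}
is smallest at $p/(p+q)$. In \cite{Kozdoba}, the positive objects are
first set aside. The rest of the loss is rewritten through the law of the
score in Theorem 3.2, and through a change to a mixture measure in
Theorem 3.3. For (\ref{eq:scalar}) the reader is referred to
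differentiation or to the non-negativity of the Kullback-Leibler (KL)
divergence.

Up to class weights, the same problem defines the optimal discriminator
of a generative adversarial network, \cite[Proposition 1]{Goodfellow};
see also \cite{Donahue}. We follow \cite{Goodfellow} in writing the loss
as one integral. The proof there is brief, but it states the fact about
(\ref{eq:scalar}) without proving it. Uniqueness of the discriminator is
shown in \cite[Theorem 2.1]{Biau}, using two auxiliary measures, two KL
divergences and a separate argument where the densities agree. That
result assumes $q>0$ almost everywhere.

There are two usual ways to minimize (\ref{eq:scalar}). One finds the
stationary point, checks that it is a global minimum, and reaches the
endpoints by a limit. When $pq=0$ there is no stationary point. The other
establishes $\log s\leq s-1$, or Jensen's inequality, and applies it to
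the ratios $(p+q)u/p$ and $(p+q)(1-u)/q$. When $pq=0$ one ratio is
undefined. Both are easy to complete, but the extra case is needed here,
since $q=0$ at \textit{every} positive object.

The closest work to our argument is the integral representation of
scoring rules, due to Shuford, Albert and Massengill \cite{Shuford} and
to Schervish \cite{Schervish}; see \cite[Section 3.2]{Reid}. It writes a
proper loss as a weighted mixture of cost-sensitive classification
errors, one for each threshold, all minimized by the same score. Our
display (\ref{eq:area}) is their mechanism for the logarithmic loss, with
the weights and costs multiplied out. In this form it can be checked
directly, so we use no theorem from these works.

\section{SI Analysis}
\label{sec:analysis}
We fix the notation in Section \ref{sec:definitions}, recall the mixing
assumption in Section \ref{sec:dependence}, and prove the theorems in
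Section \ref{sec:results}.

\subsection{Definitions}
\label{sec:definitions}
The setting is that of \cite{Kozdoba}. There are $P$ positive bags and
$BP$ negative bags, where $B>0$ is called the balance. Every bag has $M$
objects, and in a positive bag $l$ of them are positive. The objects fall
into three groups: the positive objects $\Pp$, the negative objects $\Pm$
of positive bags, and the objects $\Nn$ of negative bags. Their sizes are
\begin{equation}
n_+ = lP, \quad n_- = (M-l)P, \quad n_N = MBP.
\end{equation}
Let $\mu_+,\mu_-,\mu_N$ be the distributions of the three groups on a
measurable space $X$.

A classifier is a measurable function $g:X\to[0,1]$. The SI method labels
the first two groups $1$ and the third $0$, so its loss is
\begin{equation}
\label{eq:loss}
\begin{split}
L(g) = {}&- n_+\E_{\mu_+}\log g - n_-\E_{\mu_-}\log g \\
         &- n_N\E_{\mu_N}\log(1-g).
\end{split}
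\end{equation}
As usual, $-\log 0=\infty$ and $0\cdot\infty=0$.

In \cite{Kozdoba} the loss is written as a sum over the sample and is
understood in the large-sample limit, with averages replaced by
expectations. We allow any three distributions. Thus (\ref{eq:loss})
covers that limit, and it also covers the finite sum itself if the
distributions are taken to be the empirical ones.

The symbols $\mu_+(x),\mu_-(x),\mu_N(x)$ denote finite densities with
respect to a common measure $dx$. This is no restriction, since the sum
of the three distributions can serve as $dx$. Points where
$n_+\mu_+ + n_-\mu_- + n_N\mu_N$ vanishes do not affect $L$, and we
delete them from $X$.

The data is \textit{separable} if some classifier $f$ equals $1$ on
positive objects and $0$ on negative ones, almost surely. We then write
$X_+=\{f=1\}$, and choose the densities so that $\mu_-=\mu_N=0$ on $X_+$
and $\mu_+=0$ off $X_+$.

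\subsection{Feature Dependence in Bags}
\label{sec:dependence}
The negative objects that accompany a positive one need not be typical.
Water, for instance, is more common in images of boats than in other
images. The difference between $\mu_-$ and $\mu_N$ records this effect,
and the following assumption of \cite{Kozdoba} rules it out.

\begin{assume}[Mixing]
\label{assm:mixing}
$\mu_-=\mu_N$.
\end{assume}

Only the first theorem below makes this assumption. In the second,
$\mu_-$ and $\mu_N$ are unrelated and may even be mutually singular.

\subsection{Results}
\label{sec:results}

\begin{thm}[\cite{Kozdoba}]
\label{thm:mixing}
For separable data satisfying Assumption \ref{assm:mixing}, the loss $L$
is minimized by the classifier equal to $1$ on $X_+$ and to
$n_-/(n_-+n_N)$ elsewhere.
\end{thm}

This constant is at most $1/(B+1)$, so any threshold strictly between
$1/(B+1)$ and $1$ recovers the true labels. Theorem \ref{thm:mixing} is
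the case $\mu_-=\mu_N$ of the main theorem.

\begin{thm}[\cite{Kozdoba}]
\label{thm:main}
For separable data, the loss $L$ is minimized over all classifiers by
\begin{equation}
\label{eq:solution}
f'(x)=
\begin{cases}
1, & x\in X_+,\\[1mm]
\dfrac{n_-\mu_-(x)}{n_-\mu_-(x)+n_N\mu_N(x)}, & x\notin X_+.
\end{cases}
\end{equation}
Every minimizer equals $f'$ almost everywhere.
\end{thm}

\begin{proof}
Put $p=n_+\mu_+ + n_-\mu_-$ and $q=n_N\mu_N$, so that $f'=p/(p+q)$. Then
$L(g)$ is the integral over $x$ of
\begin{equation}
\label{eq:area}
\begin{split}
&-q\log(1-g)-p\log g \\
&\qquad = \int_0^{g}\frac{q}{1-t}\,dt+\int_{g}^{1}\frac{p}{t}\,dt \\
&\qquad \geq \int_0^1\min\Big\{\frac{q}{1-t},\,\frac{p}{t}\Big\}\,dt ,
\end{split}
\end{equation}
and the last line does not depend on $g$. Clearing denominators, the
first fraction is strictly smaller for $t<f'$, and the second for $t>f'$.
So $g=f'$ gives equality at every $x$, and $L(g)\geq L(f')$.

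For uniqueness, the choice $g=\frac12$ shows that the last line of
(\ref{eq:area}) and its integral $L(f')$ are finite. Wherever $g\neq f'$,
the strictly larger fraction is used between $g$ and $f'$, so
(\ref{eq:area}) is strict. Hence $L(g)=L(f')$ forces $g=f'$ almost
everywhere.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=6.2cm,y=1.3cm]
\fill[gray!20] (0,0) -- plot[domain=0:0.4] (\x,{0.6/(1-\x)})
  -- plot[domain=0.4:1] (\x,{0.4/\x}) -- (1,0) -- cycle;
\fill[gray!65] plot[domain=0.4:0.7] (\x,{0.6/(1-\x)})
  -- plot[domain=0.7:0.4] (\x,{0.4/\x}) -- cycle;
\draw[thick] plot[domain=0:0.75,samples=60] (\x,{0.6/(1-\x)});
\draw[thick] plot[domain=0.167:1,samples=60] (\x,{0.4/\x});
\node[right] at (0.75,2.3) {$q/(1-t)$};
\node[left] at (0.167,2.3) {$p/t$};
\draw (0,0) node[below] {$0$} -- (1,0) node[below] {$1$};
\draw[dashed] (0.4,0) node[below] {$f'$} -- (0.4,1);
\draw[dashed] (0.7,0) node[below] {$g$} -- (0.7,2);
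\end{tikzpicture}
\caption{The loss at one object. The score $f'$ pays the light area. The
score $g$ pays the dark area as well.}
\label{fig:area}
\end{figure}

Figure \ref{fig:area} illustrates the argument. The only property of the
logarithm that it uses is $-\log u=\int_u^1 dt/t$ for $u\in[0,1]$, applied
to $g$ and to $1-g$. All terms in (\ref{eq:area}) lie in $[0,\infty]$, and
we never divide by $p$, $q$, $f'$ or $1-f'$. The display therefore holds
as written when $p$ or $q$ vanishes, when $g$ is $0$ or $1$, and when the
loss is infinite.

The role of the balance, found in \cite{Kozdoba}, can be read from
(\ref{eq:solution}). A negative object has $f'(x)\leq\frac12$ exactly when
$n_-\mu_-(x)\leq n_N\mu_N(x)$. Since $n_N\geq Bn_-$, it suffices that
$\mu_-(x)\leq B\mu_N(x)$. Thus mixing may fail by a factor of $B$ without
harming the classification.

We end the section with a note on separability. It served only to
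identify $p/(p+q)$ with (\ref{eq:solution}), so the proof shows that
$p/(p+q)$ is the almost everywhere unique minimizer for \textit{any}
data. Let $\eta=n_+\mu_+/(p+q)$ be the conditional probability that an
object is truly positive. Let $r$ be the fraction in (\ref{eq:solution}),
set to $0$ where its denominator vanishes. Since
$(1-\eta)r=n_-\mu_-/(p+q)$, the minimizer is
\begin{equation}
\frac{p}{p+q}=\eta+(1-\eta)\,r .
\end{equation}
Under mixing, $r=n_-/(n_-+n_N)<1$ wherever $\eta<1$. The minimizer is then
a strictly increasing function of $\eta$, and ranks objects exactly as
$\eta$ does. This confirms a remark at the end of
\cite[Section 3.3]{Kozdoba}.

\section{Conclusions and Future Work}
\label{sec:conclusion}
We have derived the SI theorem from two facts: the logarithm is an area,
and each of two numbers is at least their minimum.

Some step like (\ref{eq:area}) must remain in any proof. Indeed, take a
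space with two negative points and change $f'$ at one of them, where the
ratio $p:q$ can be prescribed freely. The theorem then gives
\begin{equation}
u^{w}(1-u)^{1-w}\leq w^{w}(1-w)^{1-w}
\end{equation}
for all $u,w\in(0,1)$. For $y,z>0$, the choice $u=wy/(wy+(1-w)z)$ turns
this into $y^{w}z^{1-w}\leq wy+(1-w)z$. So every proof of the theorem also
proves the weighted inequality of arithmetic and geometric means. Ours
does so in one display, and adds only an integration over $x$.

Like \cite{Kozdoba}, we minimize over all classifiers. The behavior on new
objects of a restricted class, trained on finitely many bags, is a
separate question that this argument does not address.

\begin{thebibliography}{10}

\bibitem{Biau}
G.~Biau, B.~Cadre, M.~Sangnier, and U.~Tanielian.
Some theoretical properties of GANs.
arXiv:1803.07819, 2018.

\bibitem{Blum}
A.~Blum and A.~Kalai.
A note on learning from multiple-instance examples.
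\emph{Machine Learning}, 30:23--29, 1998.

\bibitem{Donahue}
J.~Donahue, P.~Kr\"ahenb\"uhl, and T.~Darrell.
Adversarial feature learning.
arXiv:1605.09782, 2016.

\bibitem{Doran}
G.~Doran and S.~Ray.
Multiple-instance learning from distributions.
\emph{Journal of Machine Learning Research}, 17(128):1--50, 2016.

\bibitem{Goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley,
S.~Ozair, A.~Courville, and Y.~Bengio.
Generative adversarial nets.
In \emph{NIPS}, 2014. arXiv:1406.2661.

\bibitem{Kozdoba}
M.~Kozdoba, E.~Moroshko, L.~Shani, T.~Takagi, T.~Katoh, S.~Mannor, and
K.~Crammer.
Multi instance learning for unbalanced data.
arXiv:1812.07010, 2018.

\bibitem{Ray}
S.~Ray and M.~Craven.
Supervised versus multiple instance learning: An empirical comparison.
In \emph{ICML}, 2005.

\bibitem{Reid}
M.~D. Reid and R.~C. Williamson.
Composite binary losses.
arXiv:0912.3301, 2009.

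\bibitem{Schervish}
M.~J. Schervish.
A general method for comparing probability assessors.
\emph{Annals of Statistics}, 17(4):1856--1879, 1989.

\bibitem{Shuford}
E.~H. Shuford, A.~Albert, and H.~E. Massengill.
Admissible probability measurement procedures.
\emph{Psychometrika}, 31(2):125--145, 1966.

\end{thebibliography}

\end{document}
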